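# Minimax Dynamic Regret of Linear Bandits and Linear Partial Monitoring with Infinite Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regret of an agent that competes with every action sequence of path length at most $P$. For adversarial linear bandits with a bounded action space, the known bounds scale as $\sqrt{TP}$ from below and $T^{2/3}P^{1/3}$ from above. We show that the worst-case minimax regret in dimension $d$ is
$$\tilde\Theta\big(\min\{T,\ d\sqrt T+d^{4/5}P^{2/5}T^{3/5}\}\big).$$
The upper bound follows from a formula for the minimax dynamic regret of every linear partial monitoring game against adaptive adversaries, accurate within a factor $O(d\log^{3/2}T)$. For bandits on a fixed action space, the formula gives $\sqrt{TP}$ on polytopes and $T^{3/5}P^{2/5}$ on smooth convex bodies. Every intermediate exponent also occurs.

**Index Terms:** linear bandits, partial monitoring, dynamic regret, information ratio, chaining.

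## I. Introduction

In an adversarial linear bandit problem, an agent repeatedly picks a vector from a set $\mathcal A\subset\mathbb R^d$ and sees only its inner product with a hidden, changing parameter. Against the best fixed action, the worst-case minimax regret over $T$ rounds is $\tilde\Theta(d\sqrt T)$ [1], [2]. A fixed action is a weak benchmark in a changing environment, and Zinkevich [3] proposed to compete with all action sequences that travel a total distance of at most $P$. With full information, the optimal rate for this *dynamic regret* is $\sqrt{T(1+P)}$ [4].

The corresponding rate under bandit feedback has, to our knowledge, remained open. Zhao et al. [5] proved an $O(T^{3/4}\sqrt{1+P})$ bound for convex losses. For known $P$, Liu et al. [6] obtained $\tilde O(T^{2/3}P^{1/3})$ by approximating the comparator with a piecewise constant one. They also proved a lower bound of order $d^{4/5}P^{2/5}T^{3/5}$, using strongly convex losses. For linear rewards and unconstrained actions, Jacobsen et al. [7] recovered the square-root dependence on $P$. For linear rewards on a bounded set, these results leave a gap between $\sqrt{TP}$ and $T^{2/3}P^{1/3}$.

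This paper closes the gap, with the optimal dependence on $d$, $P$ and $T$ up to logarithms (Theorem 3). We work in the more general model of linear partial monitoring, whose static regret is studied in [8], [9]. We show that an information ratio restricted to pairs of nearby actions governs the dynamic regret of every such game (Corollary 1). One consequence is that a curved action space makes bandit tracking polynomially harder than a polyhedral one (Corollary 2).

## II. Preliminaries

### A. General Notation

The Euclidean norm is $\|\cdot\|_2$, and $\mathbf B_d$ is its unit ball in $\mathbb R^d$. The affinity of two distributions is $\mathrm{Aff}(\mathbb P,\mathbb Q)=\int\sqrt{d\mathbb P\,d\mathbb Q}$. The letters $c,C$ denote positive constants, universal unless stated otherwise. A tilde hides powers of $\log T$. Throughout, $T\ge3$ and $J=\lceil\log_2T\rceil$.

### B. Problem setup

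Fix a norm $\|\cdot\|$ on $\mathbb R^d$, and let $\Theta$ be the unit ball of its dual. The action space $\mathcal A$ is a compact subset of $\{x:\|x\|\le1\}$. Each action has a known observation matrix $M_a$, continuous in $a$, with $\|M_a\theta\|_2\le1$ for all $\theta\in\Theta$.

In round $t$, the adversary chooses $\theta_t\in\Theta$ and the agent simultaneously chooses $A_t\in\mathcal A$. The agent earns $\langle A_t,\theta_t\rangle$ and observes only
$$Y_t\sim\mathcal N(M_{A_t}\theta_t,I).$$
Both players may use private randomness and the history $H^t=(A_s,Y_s)_{s<t}$. An adversary that ignores the history is *oblivious*.

The length of a sequence $b_1,\dots,b_T\in\mathcal A$ is $\sum_{t<T}\|b_{t+1}-b_t\|$. For a known budget $P\ge0$, the minimax dynamic regret is
$$\mathfrak R(T,P)=\inf_{\text{agent}}\ \sup_{\text{adversary}}\ \mathbb E\Big[\max_{\text{length}(b)\le P}\sum_{t=1}^T\langle b_t-A_t,\theta_t\rangle\Big].$$

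The gap of action $a$ under parameter $\mu$ is $\Delta_\mu(a)=\max_{b\in\mathcal A}\langle b-a,\mu\rangle$. It lies in $[0,2]$, and $\Delta_{s\mu}=s\Delta_\mu$ for $s\ge0$.

## III. Information Ratio and Compressed Comparators

The information ratio of Russo and Van Roy [10] compares squared regret with the information gained about the optimal action. For large action spaces, one can measure information about a quantization of the parameter [11] or of the optimal action [12], and pay $rT$ for quantizing at scale $r$. A path of length $P$ quantized at scale $r$ has about $P/r$ pieces. This gives $rT+\sqrt{TP/r}$, whose minimum is of order $T^{2/3}P^{1/3}$.

To improve on this, we quantize the comparator on nets of the action space, as in [12], and use all scales together. Such chaining appears in [13] for static Bayesian regret, under a continuity assumption on the noisy rewards. The gain here has a different source: an action far from two nearby actions can reveal which of them is better. The following ratio records this effect.

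Call $(\mu,v,b,b')\in\Theta^2\times\mathcal A^2$ an *$(r,\varepsilon)$-test* if
$$\|b-b'\|\le r\quad\text{and}\quad g:=\langle b-b',v\rangle\ge\max\{\varepsilon,\ \Delta_\mu(b)+\Delta_\mu(b')\}.$$
Thus $b$ and $b'$ are nearly optimal under $\mu$, and the perturbation $v$ separates their rewards by $g$. The *ratio* of the test is
$$\inf_{a\in\mathcal A}\frac{g\,(g+\Delta_\mu(a))}{\|M_av\|_2^2}\in[0,\infty].\tag{1}$$
Let $\Gamma(r,\varepsilon)$ be the supremum of (1) over all $(r,\varepsilon)$-tests, or zero if there are none. Define
$$\Lambda(\varepsilon)=\sup_{r>0}\Big(1+\frac Pr\Big)\Gamma(r,\varepsilon),\qquad \varepsilon_\star=\inf\{\varepsilon>0:\Lambda(\varepsilon)\le\varepsilon^2T\}.$$
The function $\Lambda$ is nonincreasing and vanishes for $\varepsilon>2$.

We now describe the compression. For $1\le j\le J$, let $r_j=2^{-j}$ and let $\mathcal A_j$ be a maximal $r_j$-separated subset of $\mathcal A$. A *code* of $b\in\mathcal A$ is a tuple $(c_1,\dots,c_J)$ with $c_j\in\mathcal A_j$ and $\|b-c_j\|\le2r_j$. Its *level-$j$ label* is the prefix $\ell_j=(c_1,\dots,c_j)$. Let $\mathcal L_j$ be the set of all level-$j$ labels.

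**Proposition 1.** *We have $|\mathcal L_j|\le13^{dj}$. Every sequence of length at most $P$ admits codes such that, for each $j$, the level-$j$ label changes at most $2P/r_j$ times.*

*Proof.* By volume comparison, a ball of radius $R$ contains at most $(1+2R/r)^d$ points that are $r$-separated. Hence $|\mathcal A_1|\le5^d$. Since $\|c_j-c_{j-1}\|\le6r_j$, each label has at most $13^d$ extensions to the next level.

Start with $c_j$ a point of $\mathcal A_j$ nearest to $b_1$. Keep it until $\|b_t-c_j\|>2r_j$, and then replace it by a point nearest to $b_t$. A nearest point is within $r_j$, so the sequence travels more than $r_j$ between selections. The level-$j$ label therefore changes at most $\sum_{i\le j}P/r_i\le2P/r_j$ times. ∎

## IV. Main Results

The upper bound has three steps. We find one inexpensive distribution on actions that serves all tests at a given $\mu$. We then use it to charge the regret of one round to progress on the $J$ labels. Finally, we bound the total progress using Proposition 1.

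**Proposition 2.** *For every $\mu\in\Theta$ and $\varepsilon>0$, there is a finitely supported random action $A$ with $\mathbb E\Delta_\mu(A)\le\varepsilon$ and the following property. If $v\in\Theta$, $b,b'\in\mathcal A$, $\|b-b'\|\le r$ and $\Gamma(r,\varepsilon)<\infty$, then*
$$\langle b-b',v\rangle\le\Delta_\mu(b)+\Delta_\mu(b')+\varepsilon+\frac{d\,\Gamma(r,\varepsilon)}{\varepsilon}\,\mathbb E\|M_Av\|_2^2.\tag{2}$$

*Proof.* We apply the design argument of Kiefer and Wolfowitz [14] to the matrices
$$W_a=\frac{\varepsilon}{\varepsilon+\Delta_\mu(a)}M_a^\top M_a.$$
Restrict them to the span of their ranges, and let $W=\sum_a\lambda(a)W_a$ maximize the determinant over their compact convex hull. First-order optimality gives $\operatorname{tr}(W^{-1}W_a)\le d$. Hence $W_a\preceq dW$ for every $a$, which also holds if the span is trivial.

Draw $a\sim\lambda$. Let $A=a$ with probability $\varepsilon/(\varepsilon+\Delta_\mu(a))$, and otherwise let $A$ be an optimal action for $\mu$. Then $\mathbb E\Delta_\mu(A)\le\varepsilon$ and $\mathbb E\|M_Av\|_2^2\ge v^\top Wv$.

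Inequality (2) is immediate unless $(\mu,v,b,b')$ is an $(r,\varepsilon)$-test. In that case $g\ge\varepsilon$, so
$$\Gamma(r,\varepsilon)\ge\frac{g\varepsilon}{\sup_av^\top W_av}\ge\frac{g\varepsilon}{d\,\mathbb E\|M_Av\|_2^2},$$
and (2) follows. ∎

The second step uses exploration by optimization [15], in a square-root form like that of Foster et al. [16]. A *state* is a tuple $q=(q_1,\dots,q_J)$, where $q_j$ is a probability vector on $\mathcal L_j$. A *move* is an action $a$ together with update rules $w_1,\dots,w_J$. Each $w_j(\cdot\mid y)$ is a probability vector on $\mathcal L_j$, measurable in the observation $y$ and uniformly bounded away from zero.

**Proposition 3.** *Let $\varepsilon\ge1/T$ satisfy $\Lambda(\varepsilon)<\infty$, and set $\gamma_j=16d\,\Gamma(8r_j,\varepsilon)/\varepsilon$. Each state $q$ has a finitely supported distribution $\pi(q)$ on moves such that, for every $\theta\in\Theta$, every $b\in\mathcal A$ and every code of $b$,*
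$$\mathbb E\langle b-A,\theta\rangle\le9J\varepsilon+\sum_{j=1}^J\gamma_j\left(1-\mathbb E\sqrt{\frac{q_j(\ell_j)}{w_j(\ell_j\mid Y)}}\right).\tag{3}$$
*Here $(A,w)\sim\pi(q)$ and $Y\sim\mathcal N(M_A\theta,I)$. The map $\pi$ can be chosen measurable with finite range.*

*Proof.* The triples $z=(\theta,b,\text{code of }b)$ form a compact set. For a move $(a,w)$, consider the payoff
$$\langle b-a,\theta\rangle-\sum_j\gamma_j\Big(1-\mathbb E_Y\sqrt{q_j(\ell_j)/w_j(\ell_j\mid Y)}\Big).$$
It is continuous in $(q,z)$, because the integrand is bounded and a Gaussian law is continuous in its mean in total variation.

We will show that, for every prior on $z$, the infimum over moves of the expected payoff is at most $8J\varepsilon$. The minimax theorem [17] then gives a finite mixture of moves whose worst-case payoff is below $9J\varepsilon$. The same mixture works in a neighborhood of $q$, so compactness of the state space yields the last claim.

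Fix a prior. Put $\mu_0=\mu=\mathbb E\theta$ and
$$\mu_j=\mathbb E[\theta\mid\ell_j],\qquad v_j=\tfrac12(\mu_j-\mu_{j-1})\in\Theta,\qquad G=\mathbb E\Delta_\mu(b).$$
The labels are nested, so $(\mu_j)$ is a martingale. Let $A$, independent of $z$, be the action given by Proposition 2 at the parameter $\mu/(4J)$. Then $\mathbb E\Delta_\mu(A)\le4J\varepsilon$.

*Regret.* We have
$$\mathbb E\langle b-A,\theta\rangle=\mathbb E\Delta_\mu(A)-G+2\sum_{j=1}^J\mathbb E\langle b,v_j\rangle+\mathbb E\langle b-c_J,\theta-\mu_J\rangle.$$
The last term is at most $4/T$.

For each $j$, let $b'$ be a copy of $b$ that is conditionally independent of $z$ given $\ell_{j-1}$, where $\ell_0$ is empty. Then $\mathbb E\langle b',v_j\rangle=0$, $\mathbb E\Delta_\mu(b')=G$ and $\|b-b'\|\le8r_j$. Applying (2) at $\mu/(4J)$ gives
$$2\,\mathbb E\langle b,v_j\rangle=2\,\mathbb E\langle b-b',v_j\rangle\le\frac GJ+2\varepsilon+\frac{\gamma_j}8\,\mathbb E\|M_Av_j\|_2^2.$$
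After summing over $j$, the terms in $G$ cancel. Since $4/T\le2J\varepsilon$,
$$\mathbb E\langle b-A,\theta\rangle\le8J\varepsilon+\sum_j\frac{\gamma_j}8\,\mathbb E\|M_Av_j\|_2^2.\tag{4}$$

*Information.* Fix $A=a$. Let $\mathbb Q$ be the law of $Y$, let $\mathbb Q_\ell$ be its law given $\ell_j=\ell$, and let $\nu$ be the law of $\ell_j$. Take $w_j$ to be the posterior of $\ell_j$ given $Y$. By Cauchy–Schwarz,
$$\mathbb E\sqrt{\frac{q_j(\ell_j)}{w_j(\ell_j\mid Y)}}=\sum_\ell\sqrt{q_j(\ell)\nu(\ell)}\;\mathrm{Aff}(\mathbb Q_\ell,\mathbb Q)\le\sqrt{\mathbb E\,\mathrm{Aff}(\mathbb Q_{\ell_j},\mathbb Q)}.$$

For a Euclidean unit vector $e$, the function $f(y)=\langle e,y\rangle$ has second moment at most $2$ under both $\mathbb Q_\ell$ and $\mathbb Q$. Hence
$$\Big(\int f\,d\mathbb Q_\ell-\int f\,d\mathbb Q\Big)^2\le\int\big(\sqrt{d\mathbb Q_\ell}-\sqrt{d\mathbb Q}\big)^2\int f^2\big(\sqrt{d\mathbb Q_\ell}+\sqrt{d\mathbb Q}\big)^2\le16\big(1-\mathrm{Aff}(\mathbb Q_\ell,\mathbb Q)\big).$$
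The maximum of the left side over $e$ is $\|M_a(\mu_j-\mu)\|_2^2$. Using $1-\sqrt x\ge(1-x)/2$ and the orthogonality of martingale increments, we obtain
$$1-\mathbb E\sqrt{\frac{q_j(\ell_j)}{w_j(\ell_j\mid Y)}}\ge\frac1{32}\mathbb E\|M_a(\mu_j-\mu)\|_2^2\ge\frac18\mathbb E\|M_av_j\|_2^2.\tag{5}$$

The posterior may fail to be bounded away from zero. Mixing it with the uniform distribution, with weight $\eta$, repairs this and multiplies the expected square root by at most $(1-\eta)^{-1/2}$. Letting $\eta\to0$ and combining (4) with (5) proves the claim. ∎

**Theorem 1.** *For every $\varepsilon\ge1/T$,*
$$\mathfrak R(T,P)\le9J\varepsilon T+1536\,J^2d^2\,\frac{\Lambda(\varepsilon)}\varepsilon.$$

*Proof.* Assume $\Lambda(\varepsilon)<\infty$, and write $K_j=|\mathcal L_j|$. The agent starts with each $q_{1,j}$ uniform. In round $t$, it draws $(A_t,w_t)\sim\pi(q_t)$, plays $A_t$, and makes the fixed-share update [18]
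$$q_{t+1,j}(\ell)=\Big(1-\frac1T\Big)w_{t,j}(\ell\mid Y_t)+\frac1{K_jT}.$$

Let $\mathbb E_t$ condition on $\theta_t$ and on everything before round $t$. Define
$$X_{t,j}(\ell)=\sqrt{q_{t,j}(\ell)/w_{t,j}(\ell\mid Y_t)},\qquad I_{t,j}(\ell)=1-\mathbb E_tX_{t,j}(\ell).$$
Let $\mathcal S_j$ be the set of sequences $(\ell^t)_{t\le T}$ in $\mathcal L_j$ with at most $S_j=\lfloor2P/r_j\rfloor$ changes. Inequality (3) holds for all comparators and codes simultaneously. By Proposition 1, the expected dynamic regret is therefore at most
$$9J\varepsilon T+\sum_j\gamma_j\,\mathbb E\max_{(\ell^t)\in\mathcal S_j}\sum_tI_{t,j}(\ell^t).\tag{6}$$

Fix $j$, drop it from the notation, and fix a sequence in $\mathcal S$. The quotient $q_{t+1}(\ell^{t+1})/w_t(\ell^t\mid Y_t)$ is always at least $1/(KT)$. It is at least $1-1/T$ when the label does not change. Since $(1-1/T)^{T-1}\ge1/T$,
$$\prod_tX_t(\ell^t)^2\ge(KT)^{-(S+1)}.$$

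The inequality $xe^{1-x}\le1$ gives $\mathbb E_t[X_t(\ell^t)e^{I_t(\ell^t)}]\le1$. The product of these factors over $t$ thus has expectation at most one, and
$$\mathbb E\exp\Big(\sum_tI_t(\ell^t)\Big)\le(KT)^{(S+1)/2}.$$
There are at most $(KT)^{S+1}$ sequences in $\mathcal S$. By Jensen's inequality, the expected maximum in (6) is at most $\frac32(S+1)\log(KT)$.

Finally, $S_j+1\le16(1+P/(8r_j))$ and $\log(K_jT)\le4dJ$. Each of the $J$ summands in (6) is therefore at most $1536\,Jd^2\Lambda(\varepsilon)/\varepsilon$. ∎

We turn to the converse. The actions in a test need not be optimal after the perturbation, so an agent that partly learns the perturbation could outperform them. The adversary below prevents this by keeping the conditional mean of $\theta_t$ fixed.

**Theorem 2.** $\mathfrak R(T,P)\ge\varepsilon_\star T/60$.

*Proof.* Let $0<\varepsilon<\varepsilon_\star$. For some $r$, there is an $(r,\varepsilon)$-test $(\mu,v,b,b')$ whose ratio exceeds $\varepsilon^2T/(1+P/r)$. Shrinking $\mu$ and $v$ by a common factor leaves the ratio unchanged, so we may assume $g=\varepsilon$. With $N=1+\lfloor P/r\rfloor$, this gives
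$$\|M_av\|_2^2\le\frac{2N}{\varepsilon T}\big(\varepsilon+\Delta_\mu(a)\big)\quad\text{for all }a.\tag{7}$$

The adversary runs up to $N$ phases and draws a fresh uniform sign $\xi$ for each. Let $m_t$ and $m_t^+$ be the posterior means of the current sign before and after round $t$. A phase ends as soon as $|m_t^+|>1/2$. During a phase, the adversary plays
$$\theta_t=\tfrac18\mu+\tfrac12(\xi-m_t)v\in\Theta.$$
The comparator is $b_t=b$ if $\xi=1$, and $b_t=b'$ otherwise. After $N$ phases, $\theta_t=0$ and the comparator stops moving. Its length is at most $(N-1)r\le P$.

Let $\tau\le T$ be the number of rounds spent in phases, and set $D=\mathbb E\sum_{t\le\tau}(\varepsilon+\Delta_\mu(A_t))$. The event $\{t\le\tau\}$ is determined by $H^t$, and $A_t$ is independent of $\xi$ given $H^t$. On this event,
$$\mathbb E[\langle b_t-A_t,\theta_t\rangle\mid H^t,A_t]\ge\frac{\Delta_\mu(A_t)-\varepsilon}8+\frac{(1-m_t^2)\,\varepsilon}4\ge\frac{\varepsilon+\Delta_\mu(A_t)}{16}.$$
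The expected regret is thus at least $D/16$.

Put $h=M_{A_t}v/2$. Subtracting the known terms from $Y_t$ leaves $\tilde Y\sim\mathcal N(\xi h,I)$, and Bayes' rule gives $m_t^+=\tanh(\operatorname{artanh}m_t+\langle h,\tilde Y\rangle)$. Posterior means form a martingale and $\tanh$ is 1-Lipschitz, so
$$\mathbb E[(m_t^+)^2-m_t^2\mid H^t,A_t]\le\|h\|_2^2+\|h\|_2^4\le\tfrac13\|M_{A_t}v\|_2^2.$$

The increments $(m_t^+)^2-m_t^2$ sum to at least $1/4$ over a completed phase, and to at least zero over an incomplete one. Let $p$ be the probability that all $N$ phases are completed. By (7), $pN/4\le2ND/(3\varepsilon T)$.

On the complementary event $\tau=T$, so $D\ge(1-p)\varepsilon T$. Together these inequalities give $D\ge3\varepsilon T/11$. Letting $\varepsilon\uparrow\varepsilon_\star$ finishes the proof. ∎

**Corollary 1.** *For every game, horizon and budget,*
$$c\,\varepsilon_\star T\le\mathfrak R(T,P)\le C\,d\log^{3/2}(T)\,(1+\varepsilon_\star T).$$

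*Proof.* The lower bound is Theorem 2. For the upper bound, put $\varepsilon_0=\varepsilon_\star+1/T$. Apply Theorem 1 with $\varepsilon=d\sqrt J\,\varepsilon_0$, using $\Lambda(\varepsilon)\le\Lambda(\varepsilon_0)\le\varepsilon_0^2T$. ∎

## V. Application to Linear Bandit Problems

Bandit feedback is the case $M_a=a^\top$. We assume that $\mathcal A$ spans $\mathbb R^d$, and measure length in the norm whose unit ball is $\operatorname{conv}(\mathcal A\cup-\mathcal A)$. Then $\Theta$ consists of all parameters whose rewards lie in $[-1,1]$. This normalization does not depend on coordinates, and on $\mathbf B_d$ it gives the Euclidean path length.

In the *noiseless* model of [1], [2], the agent observes $\langle A_t,\theta_t\rangle$ exactly. Our upper bounds hold there too, since the agent can add the noise itself.

**Proposition 4.** *Under bandit feedback, $\Gamma(r,\varepsilon)\le\min\{8,\,4r^2/\varepsilon\}$. Consequently, $\Lambda(\varepsilon)\le8+6P/\sqrt\varepsilon$.*

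*Proof.* In any test, some $a\in\{b,b'\}$ has $|\langle a,v\rangle|\ge g/2$ and $\Delta_\mu(a)\le g$. This bounds the ratio by $8$.

By the choice of norm, there is also some $a\in\mathcal A$ with $|\langle a,v\rangle|\ge g/r$. Since $g+\Delta_\mu(a)\le4$, the ratio is at most $4r^2/g\le4r^2/\varepsilon$. The geometric mean of the two bounds gives $\Gamma(r,\varepsilon)\le6r/\sqrt\varepsilon$. ∎

**Theorem 3.** *Let $F=\min\{T,\ d\sqrt T+d^{4/5}P^{2/5}T^{3/5}\}$.*

1. *Every action space satisfies $\mathfrak R(T,P)\le CF\log^{3/2}T$, with or without noise.*
2. *On $\mathbf B_d$ with $d\ge2$, an oblivious adversary forces regret at least $cF$.*
3. *In the noiseless model on $\{1\}\times\mathbf B_{d-1}$ with $d\ge3$, an oblivious adversary forces regret at least $cF/\sqrt{\log T}$.*

*Proof.* For part 1, combine Theorem 1 and Proposition 4 with
$$\varepsilon=\max\big\{(Jd^2/T)^{1/2},\ (Jd^2P/T)^{2/5}\big\}.$$
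Every term is then $O(J\varepsilon T)$. The regret is also at most $2T$.

For parts 2 and 3, we concatenate hard instances whose optimal actions are close together, as in [6]. Each instance is a variant of the lower bound on the ball in [19], analyzed with the stopping argument of [20, Section 24.2].

Consider $\mathbf B_{k+1}$, with coordinates indexed $0,\dots,k$, and noise variance $\sigma^2$. Let
$$x=\min\Big\{1,\ \max\Big\{\Big(\frac{\sigma^2k^2}{2T}\Big)^{1/4},\Big(\frac{\sigma^2k^2P}{4T}\Big)^{1/5}\Big\}\Big\},\qquad\delta=\frac x{\sqrt k},\qquad N=1+\Big\lfloor\frac P{2x}\Big\rfloor.$$
Since $N\ge\max\{1,P/(2x)\}$, we have $2T\delta^4\le N\sigma^2$.

Split the horizon into at most $N$ blocks, each of length at most $\lceil T/N\rceil$. In each block, draw a fresh uniform $s\in\{\pm1\}^k$ and play $\theta=b^s/2$, where $b^s=(\sqrt{1-x^2},\delta s)$. The optimal actions $b^s$ form a sequence of length at most $2x(N-1)\le P$. Moreover,
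$$\Delta_\theta(a)\ge\tfrac14\|a-b^s\|_2^2\ge\tfrac14\sum_{i=1}^k(a_i-\delta s_i)^2.$$

Fix a block of length $n$ and a coordinate $i$. Condition on the earlier blocks and on the other signs. Let $\tau$ be the first round of the block at which $\sum_{t\le\tau}A_{t,i}^2\ge n\delta^2$, or $n$ if there is none. On every trajectory,
$$\sum_{t\le\tau}\big[(A_{t,i}-\delta)^2+(A_{t,i}+\delta)^2\big]\ge2n\delta^2.\tag{8}$$

Consider the record up to $A_\tau$, excluding $Y_\tau$. If $n=1$, its law does not depend on $s_i$. Otherwise $n\le2T/N$, and its two laws have relative entropy at most $n\delta^4/(2\sigma^2)\le1/2$. By Pinsker's inequality, they share mass at least $1/2$.

Integrating (8) against this shared mass and averaging over $s_i$ gives $\mathbb E\sum_t(A_{t,i}-\delta s_i)^2\ge n\delta^2/2$. Summing over coordinates and blocks, the regret is at least $Tx^2/8$. Taking $\sigma=1$ and $k=d-1$ proves part 2.

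For part 3, take $k=d-2$ and let the extra coordinate supply the noise, as in [21]. The adversary plays $(\zeta_t,b^s/2)$, where the $\zeta_t$ are independent $\mathcal N(0,\sigma^2)$ variables clipped to $[-1/2,1/2]$. These parameters lie in $\Theta$.

With $\sigma^{-2}=8\log(1000T^2)$, the probability that any clipping occurs is at most $1/(500T)$. The regret against the blockwise optimal actions lies in $[0,T]$, so clipping changes its expectation by at most $1/500$. Since $Tx^2/8\ge1/100$, the regret remains at least $Tx^2/16\ge c\sigma F$. ∎

The case $P=0$, $T\ge d^2$ shows that the factor $d$ in Corollary 1 is necessary, because there $\varepsilon_\star T\le\sqrt{8T}$. We finish with the rates for fixed action spaces.

**Corollary 2.** *Consider noisy bandit feedback and $1\le P\le T$, and allow constants to depend on $\mathcal A$.*

1. *If $\mathcal A$ is a polytope with more than one point, then $\mathfrak R(T,P)=\tilde\Theta(\sqrt{TP})$.*
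2. *If $d\ge2$ and $\mathcal A$ is a convex body with $C^2$ boundary, then $\mathfrak R(T,P)=\tilde\Theta(T^{3/5}P^{2/5})$.*
3. *For every $\alpha\in[2/5,1/2]$, some compact $\mathcal A\subset\mathbb R^2$ has $\mathfrak R(T,P)=\tilde\Theta(T^{1-\alpha}P^\alpha)$.*

*Proof.* By Corollary 1, it suffices to estimate $\Lambda$.

*Part 1.* Let $a_i$ be the vertices, and consider a test with ratio $\gamma$. By Hoffman's bound [22], $b$ and $b'$ have barycentric coordinates $\beta,\beta'$ with $\|\beta-\beta'\|_1\le Lr$, where $L$ depends only on $\mathcal A$. Put $\lambda_i=|\beta_i-\beta_i'|\le\beta_i+\beta_i'$. Cauchy–Schwarz gives
$$\gamma g^2\le\Big(\sum_i\lambda_i\Big)\sum_i\lambda_i\gamma\langle a_i,v\rangle^2\le Lr\,g\sum_i\lambda_i\big(g+\Delta_\mu(a_i)\big)\le3Lr\,g^2.$$
Hence $\Lambda\le8+3LP$. Conversely, any fixed test with $\mu=0$ has positive ratio, so $\Lambda(\varepsilon)\ge cP$ for small $\varepsilon$.

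*Part 2.* Let $b'$ maximize the Euclidean norm on $\mathcal A$, and let $\mu\in\Theta$ be a positive multiple of $b'$. Then $\Delta_\mu(b')=0$ and $\Delta_\mu(a)\ge c\|a-b'\|_2^2$ for all $a$.

Fix a unit vector $e\perp b'$. By smoothness, for small $x>0$ there is $b\in\mathcal A$ with $\langle b-b',e\rangle=x$, $\|b-b'\|\le Cx$ and $\Delta_\mu(b)\le Cx^2$. Taking $v=Cxe$ gives a test with $g=Cx^2$. For every $a$,
$$\langle a,v\rangle^2\le C^2x^2\|a-b'\|_2^2\le C'g\,\Delta_\mu(a).$$
The ratio is thus bounded below, and $\Lambda(\varepsilon)\ge cP/\sqrt\varepsilon$ for small $\varepsilon$. Proposition 4 gives the matching upper bound.

*Part 3.* Part 1 covers $\alpha=1/2$. Otherwise, write $\alpha=p/(2p+1)$ with $p\ge2$. Let $\mathcal A$ consist of the points $a(x)=(1-x^p,x)$ for $x\in\{0,1,\frac12,\frac14,\dots\}$. Its norm lies between the $\ell_\infty$ and $\ell_1$ norms.

For $x>0$ in this grid, take $\mu=(1,0)$, $v=(0,x^{p-1})$, $b=a(x)$ and $b'=a(0)$. This test has $g=x^p$ and $\|b-b'\|\le2x$. Its ratio is at least $\inf_{t>0}(1+t^p)/t^2\ge1$. Hence $\Lambda(\varepsilon)\ge cP\varepsilon^{-1/p}$ for $\varepsilon\le1$.

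Conversely, consider any $(r,\varepsilon)$-test. After swapping $b,b'$ and negating $v$ if needed, $b=a(y)$ and $b'=a(y')$ with $y>y'$. Then $y\le2(y-y')\le2r$. Let $x$ be the largest grid point with $x^p\le\varepsilon/2$. If $y\ge x$, the ratio is at most $8\le16r/x$.

If $y<x$, put $t=(x-y')/(y-y')\ge\max\{1,x/(2r)\}$. By convexity of $s\mapsto s^p$,
$$a(x)=b'+t(b-b')+(\zeta,0)\quad\text{with }|\zeta|\le x^p\le g/2.$$
Thus $\langle a(x)-b',v\rangle\ge tg/2$, and both $a(x)$ and $b'$ have gap at most $3tg/2$. One of these two actions bounds the ratio by $40/t\le80r/x$.

It follows that $\Lambda(\varepsilon)\le8+CP\varepsilon^{-1/p}$. The two bounds show that $\varepsilon_\star$ is of order $(P/T)^\alpha$. ∎

## VI. Conclusion

We determined the worst-case minimax dynamic regret of adversarial linear bandits up to logarithmic factors, for both oblivious and adaptive adversaries. We also characterized the dynamic regret of every linear partial monitoring game against adaptive adversaries, within a factor $O(d\log^{3/2}T)$. The policy needs to know $P$ and is not computationally efficient. Two questions remain open: whether an efficient algorithm attains the $T^{3/5}P^{2/5}$ rate, and what replaces Corollary 1 when the adversary is oblivious.

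## References

[1] V. Dani, T. Hayes, and S. Kakade, "The price of bandit information for online optimization," NeurIPS, 2007.

[2] S. Bubeck, N. Cesa-Bianchi, and S. Kakade, "Towards minimax policies for online linear optimization with bandit feedback," COLT, 2012.

[3] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," ICML, 2003.

[4] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," NeurIPS, 2018.

[5] P. Zhao, G. Wang, L. Zhang, and Z.-H. Zhou, "Bandit convex optimization in non-stationary environments," JMLR, 2021.

[6] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, and A. Akhavan, "Non-stationary bandit convex optimization: A comprehensive study," 2025.

[7] A. Jacobsen, D. Baudry, S. Ito, and N. Cesa-Bianchi, "A perturbation approach to unconstrained linear bandits," arXiv:2603.28201, 2026.

[8] J. Kirschner, T. Lattimore, and A. Krause, "Information directed sampling for linear partial monitoring," COLT, 2020.

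[9] F. Di Gennaro, K. Eldowa, and N. Cesa-Bianchi, "Instance-dependent regret bounds for nonstochastic linear partial monitoring," arXiv:2510.19158, 2025.

[10] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," JMLR, 2016.

[11] S. Dong and B. Van Roy, "An information-theoretic analysis for Thompson sampling with many actions," NeurIPS, 2018.

[12] A. Gouverneur, B. Rodríguez-Gálvez, T. J. Oechtering, and M. Skoglund, "An information-theoretic analysis of Thompson sampling with infinite action spaces," arXiv, 2025.

[13] A. Gouverneur, B. Rodríguez-Gálvez, T. J. Oechtering, and M. Skoglund, "Chained information-theoretic bounds and tight regret rate for linear bandit problems," arXiv:2403.03361, 2024.

[14] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," Canadian Journal of Mathematics, 1960.

[15] T. Lattimore and A. György, "Mirror descent and the information ratio," COLT, 2021.

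[16] D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan, "On the complexity of adversarial decision making," NeurIPS, 2022.

[17] K. Fan, "Minimax theorems," Proceedings of the National Academy of Sciences, 1953.

[18] M. Herbster and M. Warmuth, "Tracking the best expert," Machine Learning, 1998.

[19] P. Rusmevichientong and J. Tsitsiklis, "Linearly parameterized bandits," Mathematics of Operations Research, 2010.

[20] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.

[21] O. Shamir, "On the complexity of bandit linear optimization," COLT, 2015.

[22] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," Journal of Research of the National Bureau of Standards, 1952.
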